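# Generalization Guarantees for Decision-Oriented Learning: A Proof without a Ghost Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie, Abdin and Fang (2025) bound the out-of-sample maintenance cost uniformly over a policy class of finite Natarajan dimension. We prove their theorem by one induction on the sample size. The proof uses no ghost sample, no random signs, no cited counting lemma, and no tail inequality other than Markov's. Its key step compares every policy with the current leader and charges the difference to the contexts on which their decisions disagree. The argument takes about a page and lowers the constant under the square root from 8 to 4. The excess-risk and sliding-window guarantees follow in a few lines each.

## 1. Introduction

### 1.1. Background

Decision-oriented learning trains a predictive model on the cost of the decisions it induces. Since one dataset both selects and evaluates the policy, a guarantee must cover all candidate policies at once. Xie et al. (2025) give such a guarantee for predictive maintenance. Suppose there are $n$ i.i.d. samples and $K$ feasible decisions, costs lie in an interval of length $C$, and the policy class has Natarajan dimension at most $D$. Their main result, Theorem 1, states that with probability at least $1-\delta$, the true risk $R$ and the empirical risk $\hat R$ satisfy

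$$
R(\omega)\le \hat R(\omega)+C\sqrt{\frac8n\Big(D\log(2n)+2D\log K+\log\frac2\delta\Big)}
\tag{1}
$$

for every model parameter $\omega$.

The difficulty is that a policy's decisions on the data do not determine its true risk. The usual remedy is to draw a second, "ghost" sample and randomly exchange observations between the two samples. This raises a natural question: *can the guarantee be proved directly, from the training sample alone?* We show that it can, by adding one observation at a time.

### 1.2. Related work

Three lines of work bear on this question: (i) guarantees for contextual optimization, (ii) proofs of uniform convergence, and (iii) betting and counting arguments.

#### 1.2.1. Guarantees for contextual optimization

Xie et al. (2025) follow the scheme of Vapnik and Chervonenkis (1971). They use a ghost sample, random signs, two applications of Hoeffding's inequality, and the counting lemma of Natarajan (1989). El Balghiti et al. (2019) had obtained a bound of the same form for linear objectives from the Rademacher generalization theorem, Massart's lemma, and Natarajan's lemma. Hu et al. (2020) removed the factor $\log n$ in that setting, with an unspecified constant. By contrast, our proof of (1) imports none of these results.

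#### 1.2.2. Proofs of uniform convergence

The shortest earlier route we know works with an exponential moment of the supremum. It introduces the ghost sample by Jensen's inequality, averages over exchanges, bounds a moment generating function, and sums over the decision patterns on the enlarged sample. A separate lemma then counts the patterns. Catoni (2004) develops refined arguments of this kind.

For finite set systems, Csikós and Mustafa (2022) avoid symmetrization by using intermediate samples and Chernoff's bound. Optimal rates are obtained by longer covering and chaining arguments; see Alon et al. (2026). Iosevich et al. (2026) take a union bound directly over the patterns on the sample. That step treats the deviation as a function of the pattern, which fails in Example 1 below. We replace the ghost sample and the exchanges by a pointwise comparison of two policies.

#### 1.2.3. Betting and counting arguments

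Several of our ingredients are borrowed. The product we study, and its logarithmic lower bound, are standard in betting approaches to concentration (Jang et al., 2023; Waudby-Smith and Ramdas, 2024). Our count of cubes is the multiclass form of the splitting argument associated with Pajor (1985), and the resulting bound is classical (Natarajan, 1989; Haussler and Long, 1995). Disagreement regions and the shattering of random points are familiar tools in active learning (Hanneke, 2012). Treating dependence by residue classes and convexity goes back to Hoeffding (1963); see also Janson (2004). The step we have not seen elsewhere is Proposition 1, which lets the counting induction carry the probabilistic argument as well.

### 1.3. Contributions

1. We prove a one-observation inequality (Proposition 1) that removes the need for symmetrization.
2. We derive (1) from it by a single self-contained induction, under the same assumptions and with smaller constants (Theorem 1).
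3. We recover the excess-risk and sliding-window results of Xie et al. (2025), also with smaller constants (Corollary 1 and Theorem 2).

## 2. Problem Setting

Section 2.1 defines the risks, and Section 2.2 defines the complexity of the policy class.

### 2.1. Decisions and risks

Let $(X,\xi)\sim\mathbb P$ be a context and an outcome, such as sensor data and remaining useful life. A decision $z\in\mathcal Z$ costs $c(z;\xi)$. Each parameter $\omega\in\Omega$ specifies a policy $\pi_\omega:\mathcal X\to\mathcal Z$. Given data $(X_i,\xi_i)_{i=1}^n$ with $n\ge1$, put

$$
R(\omega)=\mathbb E\,c(\pi_\omega(X);\xi),\qquad
\hat R(\omega)=\frac1n\sum_{i=1}^n c(\pi_\omega(X_i);\xi_i).
$$

In the maintenance application, $\pi_\omega$ is a prognostic model followed by an optimizer. We do not use this structure.

### 2.2. Policy class

**Definition 1 (Natarajan dimension).** The class $\Pi=\{\pi_\omega:\omega\in\Omega\}$ *shatters* $S\subseteq\mathcal X$ if there are $\pi,\pi'\in\Pi$, differing at every point of $S$, such that for each $T\subseteq S$ some policy in $\Pi$ equals $\pi$ on $T$ and $\pi'$ on $S\setminus T$. The Natarajan dimension is the largest size of a shattered set.

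A context $x$ splits any set of parameters $A\subseteq\Omega$ into the parts

$$
A(x,z)=\{\omega\in A:\pi_\omega(x)=z\},\qquad z\in\mathcal Z .
$$

A supremum over the empty set is $0$. As is implicit in Xie et al. (2025), suprema over parameters are taken to be measurable. This is automatic for countable $\Omega$. It also holds, after completing the measure, when the parameter sets and the maps involved are Borel.

## 3. Consistency Analysis

We first illustrate the obstacle that symmetrization is meant to overcome. We then state the inequality that replaces it, followed by the guarantees for independent and dependent data. Appendices A.1–A.3 contain the entire proof of the main theorem.

### 3.1. Limitations of direct counting: a motivating example

**Example 1.** Let $X$ be uniform on $[0,1]$, let $\mathcal Z=\{0,1\}$ and $c(z;\xi)=z$, and let $\pi_\omega(x)=\mathbf 1[x\le\omega]$ for $\omega\in[0,1]$. All parameters strictly between two neighboring sample points make the same decisions on the data. Their risks $R(\omega)=\omega$ are nevertheless different.

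Counting decision patterns on the sample therefore does not, by itself, justify a union bound. However, two policies can have different risks only to the extent that they disagree on a new context, and such a context places them in different parts. The next section turns this observation into an inequality.

### 3.2. Non-asymptotic guarantee

The following conditions are Assumptions 3–6 of Xie et al. (2025).

**Assumption 1.** The pairs $(X_i,\xi_i)$ are i.i.d. with law $\mathbb P$.

**Assumption 2.** $|\mathcal Z|=K<\infty$.

**Assumption 3.** The cost takes values in $[C_l,C_u]$. We write $C=C_u-C_l$.

**Assumption 4.** The Natarajan dimension of $\Pi$ is at most $D<\infty$.

If $C=0$, the risk bounds below are trivial. Otherwise we may replace $c$ by $(c-C_l)/C$. The two propositions and all proofs use this normalization, so that $c\in[0,1]$. Fix $\lambda\in[0,\tfrac12]$ and define

$$
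f_\omega(x,\xi)=1+\lambda\big(R(\omega)-c(\pi_\omega(x);\xi)\big),\qquad
M_n(\omega)=\prod_{i=1}^n f_\omega(X_i,\xi_i),\qquad M_0=1 .
$$

Each $f_\omega$ is positive and has mean $1$. The product $M_n(\omega)$ is large when the data substantially understate the risk of $\pi_\omega$.

**Proposition 1.** *Under Assumptions 2–3, for every $A\subseteq\Omega$ and every bounded weight function $v:A\to[0,\infty)$,*

$$
\mathbb E\sup_{\omega\in A}v(\omega)f_\omega(X,\xi)\;\le\;
\mathbb E\sum_{z\in\mathcal Z}\ \sup_{\omega\in A(X,z)}v(\omega).
$$

**Proof of Proposition 1.** See Appendix A.1. In outline, the policy of largest weight contributes exactly that weight on average. Whatever the other policies gain over this leader is paid for by the parts that do not contain it.

Thus one factor of the product can be removed at the price of splitting the class at one context. The number of shattered configurations in a class is at least the total over its parts, so the splits can be accounted for in the same induction.

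**Proposition 2.** *Under Assumptions 1–4,* $\ \mathbb E\sup_{\omega\in\Omega}M_n(\omega)\le(nK^2)^D$.

**Proof of Proposition 2.** See Appendix A.2.

Markov's inequality now gives the main result.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\omega\in\Omega$ satisfies*

$$
R(\omega)\le\hat R(\omega)+C\sqrt{\frac4n\Big(D\log n+2D\log K+\log\frac1\delta\Big)} .
$$

*In particular, (1) holds.*

**Proof of Theorem 1.** See Appendix A.3.

Because the bound is uniform, it applies to a parameter fitted to the data.

**Corollary 1.** *Let Assumptions 1–4 hold and let $\delta\in(0,1)$. If $\hat\omega$ minimizes $\hat R$ and $\omega^\star$ minimizes $R$, then with probability at least $1-\delta$,*

$$
R(\hat\omega)-R(\omega^\star)\le2C\sqrt{\frac4n\Big(D\log n+2D\log K+\log\frac2\delta\Big)} .
$$

**Proof of Corollary 1.** See Appendix A.4.

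This implies Corollary 1 of Xie et al. (2025), which has $8/n$, $\log(2n)$ and $\log(4/\delta)$ in the corresponding places.

### 3.3. Extension to sliding windows

Contexts built from overlapping windows of sensor readings are dependent. Xie et al. (2025, Assumption 7) model them as follows.

**Assumption 5.** The sequence $(U_t,\xi_t)_{t\in\mathbb Z}$ is i.i.d., and $X_t=(U_{t-W+1},\dots,U_t)$ for a fixed window length $W$. The common law of the pairs $(X_t,\xi_t)$ is $\mathbb P$.

**Theorem 2.** *Let Assumptions 2–5 hold, let $n\ge W$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\omega\in\Omega$ satisfies*

$$
R(\omega)\le\hat R(\omega)+C\sqrt{\frac{4W}n\Big(D\log\Big\lceil\frac nW\Big\rceil+2D\log K+\log\frac1\delta\Big)} .
$$

**Proof of Theorem 2.** See Appendix A.5.

This implies Theorem 2 of Xie et al. (2025), which has $8W/n$, $\log(2\lceil n/W\rceil)$ and $\log(2W/\delta)$ in the corresponding places.

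## 4. Concluding Remarks

The usual proof of (1) has three stages: symmetrization, concentration for each pattern, and an induction that counts the patterns. Proposition 1 shows that the expected supremum of a product already obeys the recursion used in the third stage. Symmetrization then disappears, and concentration reduces to Markov's inequality and $\log(1+t)\ge t-t^2$.

Like (1), our bound contains a factor $\log n$, and we have not optimized its constants. It would be interesting to know whether a finer comparison with the leader can remove this factor without chaining.

## Appendix A. Omitted Proofs

### A.1. Proof of Proposition 1

We may assume $A\ne\emptyset$. Put $v^*=\sup_A v$, fix $\omega_0\in A$, and let

$$
u(x)=\sup\{v(\omega):\omega\in A,\ \pi_\omega(x)\ne\pi_{\omega_0}(x)\}.
$$

For every $\omega\in A$ and every $(x,\xi)$,

$$
v(\omega)\,\big|c(\pi_\omega(x);\xi)-c(\pi_{\omega_0}(x);\xi)\big|\le u(x).
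$$

Indeed, the left side vanishes if the two decisions agree, and otherwise it is at most $v(\omega)\le u(x)$. Taking expectations gives $v(\omega)\,|R(\omega)-R(\omega_0)|\le\mathbb Eu(X)$. Since $\lambda\le\frac12$ and $f_{\omega_0}>0$, the two bounds yield

$$
v(\omega)f_\omega(x,\xi)\le v^*f_{\omega_0}(x,\xi)+\tfrac12\big(u(x)+\mathbb Eu(X)\big).
$$

The right side does not depend on $\omega$ and has mean $v^*+\mathbb Eu(X)$. This bounds the left side of the proposition from above.

In the sum $\sum_z\sup_{A(x,z)}v$, the term with $z=\pi_{\omega_0}(x)$ is at least $v(\omega_0)$, and the other terms total at least $u(x)$. So the right side of the proposition is at least $v(\omega_0)+\mathbb Eu(X)$. The claim follows because $v(\omega_0)$ can be chosen arbitrarily close to $v^*$. ∎

### A.2. Proof of Proposition 2

A *cube* is a set $I\subseteq\{1,\dots,n\}$ together with a two-element set $P_i\subseteq\mathcal Z$ for each $i\in I$. A set $A\subseteq\Omega$ *realizes* the cube if every corner in $\prod_{i\in I}P_i$ equals $(\pi_\omega(X_i))_{i\in I}$ for some $\omega\in A$. Let $Q_n(A)$ be the number of cubes realized by $A$. This includes the cube with $I=\emptyset$ whenever $A\neq\emptyset$. We show by induction on $n$ that

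$$
\mathbb E\sup_{A}M_n\le\mathbb E\,Q_n(A)\qquad\text{for all }A\subseteq\Omega .
$$

For $n=0$, both sides equal $\mathbf 1[A\ne\emptyset]$. For $n\ge1$,

$$
\mathbb E\sup_AM_n
\;\le\;\mathbb E\sum_z\sup_{A(X_n,z)}M_{n-1}
\;\le\;\mathbb E\sum_zQ_{n-1}\big(A(X_n,z)\big)
\;\le\;\mathbb E\,Q_n(A).
$$

The first inequality is Proposition 1 with $v=M_{n-1}$, conditionally on the first $n-1$ observations. The second is the induction hypothesis, conditionally on $X_n$.

The third holds for every sample. Suppose a cube on the first $n-1$ indices is realized by exactly $j\ge1$ of the parts $A(X_n,z)$. Then $A$ realizes that cube, and also its $\binom j2$ extensions in which $P_n$ consists of two of those $j$ decisions. Different cubes have different extensions, and $j\le1+\binom j2$. This completes the induction.

It remains to bound $Q_n(\Omega)$. In a realized cube the contexts $X_i$, $i\in I$, are distinct, since a repeated context would have to receive two different decisions at some corner. They are shattered, with two opposite corners supplying $\pi$ and $\pi'$ in Definition 1. Hence a realized cube is a set of at most $D$ items $(i,P_i)$, chosen among $n\binom K2$ possible items. Therefore

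$$
Q_n(\Omega)\le\Big(1+n\tbinom K2\Big)^D\le(nK^2)^D. \qquad ∎
$$

### A.3. Proof of Theorem 1

Let $\varepsilon$ be the square root in the statement. Since $R-\hat R\le1$, we may assume $\varepsilon\le1$. Take $\lambda=\varepsilon/2$. We have $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, so

$$
R(\omega)-\hat R(\omega)>\varepsilon
\quad\Longrightarrow\quad
\log M_n(\omega)\ge n\lambda\varepsilon-n\lambda^2=\frac{n\varepsilon^2}4 .
\tag{2}
$$

By Markov's inequality and Proposition 2, this happens for some $\omega$ with probability at most $(nK^2)^De^{-n\varepsilon^2/4}=\delta$. ∎

### A.4. Proof of Corollary 1

Let $\varepsilon$ be the square root in the statement. Apply Theorem 1 to the costs $c$ and $1-c$, each with $\delta/2$. With probability at least $1-\delta$, we have $|R-\hat R|\le\varepsilon$ on all of $\Omega$. On this event,

$$
R(\hat\omega)\le\hat R(\hat\omega)+\varepsilon\le\hat R(\omega^\star)+\varepsilon\le R(\omega^\star)+2\varepsilon. \qquad ∎
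$$

### A.5. Proof of Theorem 2

Let $\varepsilon$ be the square root in the statement. As before, assume $\varepsilon\le1$ and take $\lambda=\varepsilon/2$. Write $M_n=\prod_{r=1}^WM^{(r)}$, where $M^{(r)}$ collects the factors with $i\equiv r\pmod W$.

The observations in one residue class depend on disjoint blocks of $(U_t,\xi_t)$, so they are i.i.d. Each class contains between $1$ and $\lceil n/W\rceil$ observations. The arithmetic–geometric mean inequality and Proposition 2 give

$$
\mathbb E\sup_\Omega M_n^{1/W}\le\frac1W\sum_{r=1}^W\mathbb E\sup_\Omega M^{(r)}\le\big(\lceil n/W\rceil K^2\big)^D .
$$

Implication (2) is deterministic and still applies. By Markov's inequality, the probability that $R(\omega)-\hat R(\omega)>\varepsilon$ for some $\omega$ is at most

$$
\big(\lceil n/W\rceil K^2\big)^De^{-n\varepsilon^2/(4W)}=\delta. \qquad ∎
$$
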